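# Unknown Continuation Probabilities Can Break the Square-Root Rate in Off-Policy Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic off-policy ranking comes with an error bound that decays as the inverse square root of the number of observations of each optimal item. In the dependent-click model, this bound was stated for known probabilities of continuing after a click. We determine what is possible without them. We assume non-adaptive logs, attraction probabilities at most $p<1$, and continuation probabilities that are at most $\bar\lambda<1$ and monotone in the position, in a known direction. For fixed $p$ and $\bar\lambda$, we find the minimax error up to logarithmic factors, for every list length $K\ge2$ and at least $2K$ items. Let $d=\log(1-p)/\log(1-(1-\bar\lambda)p)$. Once $K$ is at least logarithmic in the amount of data, the optimal exponent is $\min\{1/2,1/d\}$ in the number of displays of the optimal items, and $\min\{1/2,1/(d-1)\}$ in their expected number of examinations. When $\bar\lambda\ge2/3$, every algorithm misses the square-root bound on some instance by a factor exponential in $K$. The cause is an exact symmetry: adding clickless sessions to a dependent-click model on a fixed list yields another dependent-click model.

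## 1 Introduction

Off-policy learning to rank selects a list of $K$ items using clicks collected by another ranker. Although there are exponentially many lists, a click model describes all of them with a few parameters per item and position. Cief, Kveton and Kompan [1] combine this structure with pessimism. They rank items by *lower confidence bounds (LCBs)* on attraction probabilities. For a single context, their Theorem 3 bounds the error, with probability $1-\delta$, by

$$2\sum_{a\in A_*}\sqrt{\frac{\log(|\mathcal E|/\delta)}{2n_a}},\tag{1}$$

where $\mathcal E$ is the set of items, $A_*$ is the optimal list, and $n_a$ counts observations of item $a$.

One of their models is the *dependent-click model (DCM)*, in which a user who clicks at position $k$ continues with probability $\lambda_k$. They treat $\lambda$ as known, for ease of exposition. The assumption looks easy to remove. The optimal list depends on $\lambda$ only through its order, $\lambda$ does not appear in (1), and first clicks alone identify the attraction probabilities of displayed items when these are below one.

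We show that it cannot be removed. Consider a production ranker that always shows one list of attractive items to persistent users. The last item collects many clicks, but almost all of them follow an earlier click. Its click rate can be explained by a more attractive item and less persistent users, or by the reverse. We prove that there are two such explanations that agree on everything except the frequency of sessions with *no click at all*. These sessions can be exponentially rarer than sessions that end in dissatisfaction, and the ratio of the two exponential rates sets the learning rate.

Our contributions are as follows. The error bounds assume non-adaptive logs, bounded parameters, and monotone $\lambda$ of known direction (Section 3).

- We find an exact symmetry of the DCM on a fixed list (Lemma 1).
- We prove a lower bound for all algorithms, which keeps its exponent when $\lambda$ is known to any fixed accuracy (Theorem 3). If $\lambda_k$ may reach $2/3$, the error can exceed (1) by a factor exponential in $K$, even when $n_a$ counts only clicks (Corollary 4).
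- We give an efficient pessimistic algorithm that matches the lower bound up to logarithmic factors (Theorem 7). Given $\lambda$, a variant attains the square-root rate on the same class (Theorem 8). The loss is therefore due to not knowing $\lambda$.

## 2 Related Work

**Pessimistic Off-Policy Optimization:** Pessimism yields bounds that need only the optimal policy to be covered [2, 3]. Its application to click models in [1] is our starting point. Liu et al. [4] study offline combinatorial bandits with triggered arms, including cascading bandits, and prove nearly matching upper and lower bounds of order $n^{-1/2}$. Their logs record which arms were triggered. In the DCM, examination after the last click is hidden, and we show that the exponent itself can change. Our coverage measure resembles their 1-norm coefficient.

**The Dependent-Click Model:** The DCM is due to Guo et al. [5]. Katariya et al. [6] study it online. We take from them the assumption that only the order of $\lambda$ is known, and the first-click reduction, which they use as a baseline. Vial et al. [7] use variance-aware confidence bounds to remove factors of $K$ in cascading bandits, and we do the same. Vardasbi et al. [8] derive propensities for the DCM given $\lambda$. They report weaker results with estimated $\lambda$ in some simulations and leave its estimation open.

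**Identifiability and Hardness:** Oosterhuis [9] and Chen et al. [10] show that relevance and position bias may be impossible to separate even with infinite data. In our setting, the attraction probabilities of displayed items are identifiable, and the question is the rate. Jajoo [11] proves exponential hardness of off-policy evaluation under history-dependent logging, also by confining the information to a rare event, but in a different model. The map of survival probabilities in Lemma 1 is that of mixture cure models [12]. What we add is that the continuation probabilities absorb it exactly, for all click patterns. We know of no earlier lower bound slower than the square-root rate for off-policy optimization in the DCM.

## 3 Setting

We fix one context. A list $A=(a_1,\dots,a_K)$ has $K\ge2$ distinct items from $\mathcal E$. The user starts at position 1 and clicks an examined item $a$ with probability $\theta_a$. Without a click, the user moves to the next position. After a click at position $k$, the user moves on with probability $\lambda_k$ and leaves satisfied with probability $v_k=1-\lambda_k$. All these choices are independent. Only the click vector $Y\in\{0,1\}^K$ is recorded.

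For $x\in[0,1]^{\mathcal E}$, let

$$Q(A,x)=\prod_{k=1}^K(1-v_kx_{a_k}),\qquad S(A,x)=\prod_{k=1}^K(1-x_{a_k}).$$

Then $Q(A)=Q(A,\theta)$ is the probability that the user is not satisfied, and $S(A)=S(A,\theta)$ is the probability of no click. As in [1], the value of a list is $1-Q(A)$, so its *error* is $Q(A)-Q(A_*)$.

**Admissible Models:** Fix $p,\bar\lambda\in(0,1)$ and a direction, non-decreasing or non-increasing. A model is *admissible* if $\theta_a\le p$ for all $a$, $\lambda_k\le\bar\lambda$ for all $k$, and $\lambda$ is monotone in that direction. The learner knows $p$, $\bar\lambda$, and the direction. Positive constants $c$ and $C$ depend only on $p$ and $\bar\lambda$, and may change from line to line.

The *sorted list for $x$* takes the $K$ items with the largest $x_a$ and puts larger values at positions with larger $v_k$. It can be computed from the direction alone. It minimizes $S(\cdot,x)$, and it minimizes $Q(\cdot,x)$ by the exchange identity

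$$(1-vx')(1-v'x)-(1-vx)(1-v'x')=(v-v')(x-x').\tag{2}$$

**Logged Data:** The log consists of lists $A_1,\dots,A_n$ and independent click vectors $Y_1,\dots,Y_n$. The lists are fixed. A randomized policy that ignores past clicks is covered by conditioning on its lists. Let $T_a$ be the set of sessions that display $a$. If session $t$ displays $a$ at position $k$, let

$$q_{t,a}=\prod_{j<k}(1-v_j\theta_{a_{t,j}}),\qquad s_{t,a}=\prod_{j<k}(1-\theta_{a_{t,j}}).$$

These are the probabilities that $a$ is examined and that nothing above $a$ is clicked. Note that $q_{t,a}\ge Q(A_t)$ and $s_{t,a}\ge S(A_t)$.

We count data in two ways, indexed by $\sigma\in\{0,1\}$:

$$n_a^{(\sigma)}=\sum_{t\in T_a}q_{t,a}^{\sigma},\qquad H_\sigma=\sum_{a\in A_*}\frac1{n_a^{(\sigma)}}.$$

Thus $\sigma=0$ counts *displays*, $\sigma=1$ counts *expected examinations*, and $H_0\le H_1$. If several lists are optimal, we take one with the smallest $H_\sigma$. Since $\sqrt{H_\sigma}\le\sum_{a\in A_*}(n_a^{(\sigma)})^{-1/2}\le\sqrt{KH_\sigma}$, a bound of the form (1) corresponds to the rate $\sqrt{H_\sigma}$.

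For $H\in(0,1]$, the *minimax error* $R_\sigma(K,H)$ is the smallest worst-case expected error of a randomized algorithm, over all admissible models and logged lists with $H_\sigma\le H$.

**The Rate:** Define

$$b=1-(1-\bar\lambda)p,\qquad d=\frac{\log(1-p)}{\log b},\qquad \kappa=\max\{2,\,d-\sigma\},$$

$$\Psi_\sigma(K,H)=\min\Big\{H^{1/\kappa},\ b^{-K(\kappa/2-1)}\sqrt H\Big\}.\tag{3}$$

By strict concavity, $(1-p)^{1-\bar\lambda}<b$. Hence $d>1/(1-\bar\lambda)>1$.

## 4 A Symmetry of the Dependent-Click Model

Fix one list and index its attraction probabilities by position. Let $S_k=\prod_{j\le k}(1-\theta_j)$, with $S_0=1$. Let $P_{\theta,\lambda}$ be the law of the click vector, and let $P_\emptyset$ be the point mass on the vector with no clicks.

**Lemma 1 (Adding clickless sessions).** *Let $\theta_k<1$ for all $k$, let $\beta\ge0$, and set*

$$\theta'_k=\frac{\theta_k}{1+\beta/S_{k-1}},\qquad \lambda'_k=\lambda_k\,(1+\beta/S_k).\tag{4}$$

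*If $\lambda'_k\le1$ for all $k$, then*

$$P_{\theta',\lambda'}=\frac{P_{\theta,\lambda}+\beta P_\emptyset}{1+\beta}.$$

Given at least one click, the two models have the same law. If clickless sessions are filtered out, no amount of data on this list separates them.

The lemma also suggests the rate. Take $h$ items with attraction near $p$, and $\beta$ comparable to $S_h\approx(1-p)^h=b^{dh}$. Then (4) barely changes the first item but changes item $h$ substantially, so their order can flip. Detecting the change takes about $b^{-dh}$ sessions, during which item $h$ is examined about $b^{-(d-1)h}$ times. A wrong order costs about $b^h$, the probability of an unsatisfied user. This gives the exponents $1/d$ and $1/(d-1)$.

## 5 Pessimistic Optimization

Without $\lambda$, we build LCBs from first clicks. These LCBs are loose for an item that is rarely reached before a click. In that case, however, the lists that displayed the item must be good. We can reuse one of them, even if its items are too rare to be estimated individually.

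The algorithm uses a computable function $\Phi$ with $Q(A)\le\Phi(A,\theta)$. For each item, it uses an LCB $L_a$, a set of sessions $B_a$, and an upper confidence bound $u_a>0$ on the average of $\Phi(A_t,\theta)$ over $t\in B_a$.

> **Algorithm 1: Pessimism over items and logged lists.**
> 1. Let $A_L$ be the sorted list for $L$, and let $a_0$ minimize $u_a$ over $\mathcal E$.
> 2. If $u_{a_0}<\Phi(A_L,L)$, return $A_t$ for a uniformly random $t\in B_{a_0}$.
> 3. Otherwise return $A_L$.

Fix $\delta\in(0,1)$ and let $\ell=\log(8|\mathcal E|/\delta)$. We write $z_+=\max\{z,0\}$. All statistics below take one pass over the log, and none of them uses $H$.

### 5.1 Unknown Continuation Probabilities

Let $g=1/(\kappa+\sigma)$ and $\Phi=S^g$. Let $M_a$ be the number of sessions in $T_a$ with no click above $a$, and let $F_a$ be the number of those in which $a$ is clicked.

For $\sigma=0$, let $B_a=T_a$ and $U_a=M_a$. For $\sigma=1$, let $B_a$ be the set of sessions in which $a$ is clicked, and let $U_a=F_a$. Set

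$$L_a=\frac{(\sqrt{F_a}-\sqrt\ell)_+^2}{M_a},\qquad r_a=\frac{U_a+\ell}{|B_a|+\ell},\qquad u_a=2(10r_a)^{1/\kappa},$$

with $L_a=0$ when $M_a=0$.

### 5.2 Known Continuation Probabilities

Let $\Phi=Q$, $B_a=T_a$, and $N_a=|T_a|$. Let $J_a$ be the total number of clicks on $a$. If session $t$ displays $a$ at position $k$, then $Z_{t,a}=1-\sum_{j<k}v_jY_{t,j}$ is an unbiased estimate of $q_{t,a}$. Let $\omega_a=C_B\sqrt{\ell(N_a+\ell)}$, where $C_B\ge1$ is an absolute constant chosen in Appendix B. Set

$$\bar m_a=\Big(\sum_{t\in T_a}Z_{t,a}\Big)_++\omega_a,\qquad L_a=\min\Big\{1,\frac{(\sqrt{J_a}-\sqrt\ell)_+^2}{\bar m_a}\Big\},\qquad u_a=\frac{4\bar m_a}{N_a+\ell}.$$

## 6 Analysis

We begin with the lower bound, continue with the guarantees of Algorithm 1, and then compare them. Proofs are in Appendices A and B.

### 6.1 Lower Bound

Label the items $1,2,\dots$ and let $A^\circ=(1,\dots,K)$.

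**Lemma 2 (Two hard models).** *Let $2\le h\le K$ and $0<\varepsilon\le1/h$. There are admissible models $(\theta,\lambda)$ and $(\theta',\lambda')$ with $\|\lambda-\lambda'\|_\infty\le\varepsilon$ and the following properties.*

*(a) In both models, items $1,\dots,h$ have attraction at least $p/4$, all other items have attraction $0$, and every list has $Q(A)\ge q_h:=(1-p)b^h/e$.*

*(b) On $A^\circ$, $\mathrm{KL}(P_{\theta',\lambda'}\,\|\,P_{\theta,\lambda})\le2\varepsilon^2(1-p)^h$.*

*(c) Every list has error at least $c\,\varepsilon b^h$ in at least one of the models.*

**Theorem 3 (Lower bound).** *Let $\sigma\in\{0,1\}$, $|\mathcal E|\ge2K$, and $H,\zeta\in(0,1]$. Consider any algorithm, even one that is given a vector within $\zeta$ of $\lambda$ in every coordinate. There are an admissible model and logged lists with $H_\sigma\le H$, and such a vector, for which its error is at least*

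$$\frac{c\,\zeta\,\Psi_\sigma(K,H)}{\log(e/H)}$$

*with probability at least $1/4$.*

The bound (1) uses realized counts. A click is an observation under any convention, so the next statement uses the number of clicks $J_a$, which can only make (1) larger.

**Corollary 4 (Exponential gap).** *Suppose that $d>3$, which holds for every $p$ if $\bar\lambda\ge2/3$. Let $K$ be large enough, let $|\mathcal E|=K$, and let the log consist of $\lfloor(1-p)^{-K}\rfloor$ copies of $A^\circ$. For every algorithm that is not given $\lambda$, there is an admissible model in which, with probability at least $1/5$, the error is at least*

$$\frac{c\,b^{-(d-3)K/2}}{K^2}\sum_{a\in A_*}\frac1{\sqrt{J_a}}.$$

Here $\log n=O(K)$. So no extra factor polynomial in $K$, $|\mathcal E|$, and $\log n$ makes (1) attainable.

### 6.2 Upper Bounds

**Lemma 5 (Error of Algorithm 1).** *Let $\Phi$ be either function from Section 5, let $\kappa\ge2$, and let $H_\sigma\le H\le1$. Suppose that, for a constant $C_0$ and every item $a$:*

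*(i) $0\le L_a\le\theta_a$ and $n_a^{(\sigma)}u_a^\kappa(\theta_a-L_a)^2\le C_0\ell\theta_a$;*

*(ii) if $u_a<2$, then $B_a\ne\emptyset$ and $|B_a|^{-1}\sum_{t\in B_a}\Phi(A_t,\theta)\le u_a/2$.*

*Let $G=C_1\ell H\log(e/H)$, where $C_1\ge1$ is large enough in terms of $C_0$, $p$, and $\bar\lambda$. Then the error of Algorithm 1, averaged over its random draw, is at most*

$$\min\Big\{G^{1/\kappa},\ \Phi(A_*,\theta)^{1-\kappa/2}\sqrt G\Big\}.$$

**Lemma 6 (Concentration).** *With probability at least $1-\delta$, the statistics of Section 5.1 satisfy (i) and (ii) with $\kappa=\max\{2,d-\sigma\}$. With the same probability, those of Section 5.2 satisfy (i) and (ii) with $\sigma=0$ and $\kappa=2$. In both cases, $C_0$ depends only on $p$ and $\bar\lambda$.*

In the next two theorems, the probability is over the clicks, and the error is averaged over the draw in step 2.

**Theorem 7 (Unknown continuation probabilities).** *In every admissible model with $H_\sigma\le H\le1$, with probability at least $1-\delta$, Algorithm 1 with the statistics of Section 5.1 has error at most*

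$$C\,\Psi_\sigma(K,H)\sqrt{\ell\log(e/H)}.$$

**Theorem 8 (Known continuation probabilities).** *In every admissible model with $H_0\le H\le1$, with probability at least $1-\delta$, Algorithm 1 with the statistics of Section 5.2 has error at most $C\sqrt{\ell H\log(e/H)}$.*

Since $H_0\le H_1$, Theorem 8 covers both ways of counting. The proof of (1) treats the observations of an item as independent Bernoulli draws, as they would be if examination were visible. We prove Theorem 8 from clicks alone, so that known and unknown $\lambda$ are compared under the same feedback.

### 6.3 Discussion

Take $\zeta=1$ in Theorem 3 and $\delta=H/2$ in Theorem 7, and note that $H\le\Psi_\sigma(K,H)$. For $|\mathcal E|\ge2K$, we obtain

$$\frac{c\,\Psi_\sigma(K,H)}{\log(e/H)}\ \le\ R_\sigma(K,H)\ \le\ C\,\Psi_\sigma(K,H)\log\frac{e|\mathcal E|}{H}.$$

Suppose first that the list is long, in the sense that $b^{\kappa K}\le H$. Then $\Psi_\sigma=H^{1/\kappa}$, and there are two phase transitions.

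| Exponent of $H$ | $d\le2$ | $2<d\le3$ | $d>3$ |
|---|---|---|---|
| Displays | $1/2$ | $1/d$ | $1/d$ |
| Expected examinations | $1/2$ | $1/2$ | $1/(d-1)$ |

As $p\to0$, we have $d\to1/(1-\bar\lambda)$, so the transitions approach $\bar\lambda=1/2$ and $\bar\lambda=2/3$. Small attraction probabilities therefore do not remove the effect. For $p=0.5$ and $\bar\lambda=0.8$, the two exponents are about $0.15$ and $0.18$.

Now suppose that $K$ is fixed and $H\to0$. The square-root rate returns, multiplied by $b^{-K(\kappa/2-1)}$. Beyond the transition, this factor is exponential in $K$.

The hard instances have two notable features. Their optimal value is close to one when $h$ is large, and their logs never move a deep attractive item to the top. The two logging policies discussed after Theorem 3 in [1] do place each optimal item first with a fixed probability. Clicks at that position do not depend on $\lambda$, so those two examples are unaffected.

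## 7 Conclusions

For admissible DCMs and non-adaptive logs, the square-root guarantee of pessimistic ranking extends to unknown continuation probabilities, uniformly in $K$ and up to logarithmic factors, exactly when $d\le3$ for expected examinations and $d\le2$ for displays. Beyond these thresholds, the best rate is given by (3).

Our bounds leave logarithmic gaps and do not track how the constants depend on $p$ and $\bar\lambda$. They are worst-case results, and we have not measured the effect on real logs. It remains open how much randomization of positions is needed to restore the square-root rate.

## A Proofs of the Lower Bounds

**Proof of Lemma 1:** The first click is at position $k$ with probability $S_{k-1}-S_k$. Given a click at $j$ and any clicks above it, the next click is at $k>j$ with probability

$$\tau(j,k)=\lambda_j\frac{S_{k-1}-S_k}{S_j}.$$

Therefore a nonempty set of clicks $k_1<\dots<k_m$ has probability

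$$(S_{k_1-1}-S_{k_1})\ \prod_{i<m}\tau(k_i,k_{i+1})\ \Big(1-\sum_{k>k_m}\tau(k_m,k)\Big).$$

By (4), $1-\theta_k'=(S_k+\beta)/(S_{k-1}+\beta)$. The product telescopes to $S_k'=(S_k+\beta)/(1+\beta)$, and so

$$\tau'(j,k)=\lambda_j\,\frac{S_j+\beta}{S_j}\cdot\frac{S_{k-1}-S_k}{S_j+\beta}=\tau(j,k).$$

Also, $S'_{k-1}-S'_k=(S_{k-1}-S_k)/(1+\beta)$. Hence the probability of every nonempty set of clicks is divided by $1+\beta$. The remaining mass is on the empty set. ∎

**Proof of Lemma 2:** *Construction.* Let $x=(1-p)\varepsilon$ and $\eta=px/12$, both in $(0,1)$. Set

$$\theta_a=\frac p{1+\eta}\ \ (a<h),\qquad\theta_h=p,\qquad\theta_a=0\ \ (a>h).$$

Define $S_k$ along $A^\circ$ and let $\beta=\varepsilon S_h$, so that $\beta/S_{h-1}=x$. The numbers $\xi_k=1+\beta/S_k$ are non-decreasing in $k$ and lie in $[1,1+\varepsilon]$.

- For the non-decreasing direction, let $k^\circ=1$ and $\lambda_k=\bar\lambda/(1+\varepsilon)$ for $k\ne k^\circ$.
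- For the non-increasing direction, let $k^\circ=K$ and $\lambda_k=\bar\lambda/\xi_k$ for $k\ne k^\circ$.

In both cases let $\lambda_{k^\circ}=0$. Define $(\theta',\lambda')$ by (4), with $\theta'_a=0$ for $a>K$. Then $\theta'\le\theta\le p$ and $\lambda_k'=\lambda_k\xi_k$. Both $\lambda$ and $\lambda'$ are monotone in the required direction, vanish at $k^\circ$, and have all other entries in $[\bar\lambda/(1+\varepsilon),\bar\lambda]$. So both models are admissible, and $\|\lambda-\lambda'\|_\infty\le\varepsilon$.

*Part (a).* For $a\le h$, we have $\theta_a\ge\theta_a'\ge p/((1+\eta)(1+x))\ge p/4$. In either model, the factor of $Q(A)$ at position $k^\circ$ is at least $1-p$. At most $h$ other factors differ from one, and each is at least

$$1-p+\frac{\bar\lambda p}{1+\varepsilon}\ge\frac b{1+\varepsilon}.$$

Since $(1+\varepsilon)^h\le e$, we get $Q(A)\ge q_h$.

*Part (b).* Under $(\theta,\lambda)$, the probability of no click on $A^\circ$ is $S_h$. By Lemma 1,

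$$\mathrm{KL}(P_{\theta',\lambda'}\|P_{\theta,\lambda})\le\chi^2(P_{\theta',\lambda'}\|P_{\theta,\lambda})=\Big(\frac\beta{1+\beta}\Big)^2\Big(\frac1{S_h}-1\Big)\le\varepsilon^2S_h.$$

Moreover, $1-p/(1+\eta)\le1-p+p\eta\le(1-p)(1+\varepsilon/12)$. Thus $S_h\le e^{1/12}(1-p)^h\le2(1-p)^h$.

*Part (c).* In the first model, $\theta_h-\theta_a\ge p\eta/2$ for every $a\ne h$. For the second model, note that $h\ge2$ gives $S_{h-1}\le1-p/2$, and so $\beta\le x(1-p/2)$. Therefore

$$\frac{\theta_1'}{\theta_h'}=\frac{1+x}{(1+\eta)(1+\beta)}\ge\frac{1+px/4}{1+\eta}=\frac{1+3\eta}{1+\eta}\ge1+\eta.$$

As $\theta_h'=p/(1+x)\ge p/2$, we obtain $\theta_1'-\theta_h'\ge p\eta/2$.

Take any list $A$, and let $a$ be its item at position $k^\circ$. Work in the first model if $a\ne h$, and in the second if $a=h$. In that model, $a$ has some attraction $z$, and another item $a^+$ has attraction $z^+\ge z+p\eta/2$.

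If $a^+$ is in $A$, swap it with $a$, and let $v$ be the satisfaction probability of its old position. Otherwise replace $a$ by $a^+$ and let $v=0$. Call the new list $A^+$. In both cases $1-v\ge\bar\lambda/2$. Since $v_{k^\circ}=1$, identity (2) gives

$$\frac{Q(A)}{Q(A^+)}=\frac{(1-z)(1-vz^+)}{(1-z^+)(1-vz)}\ge1+(1-v)(z^+-z)\ge1+\frac{\bar\lambda p\eta}4.$$

By (a), the error of $A$ is at least $Q(A)-Q(A^+)\ge\bar\lambda p\eta\,q_h/4=c\,\varepsilon b^h$. ∎

The next two proofs use Le Cam's two-point argument. Suppose that the KL divergence between the laws of the whole log in the two models is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By (c), no list has error below $c\varepsilon b^h$ in both models. Hence any algorithm has error at least $c\varepsilon b^h$ with probability at least $1/4$ in one of them.

**Proof of Theorem 3:** Fix $h\in\{2,\dots,K\}$ and apply Lemma 2 with

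$$\varepsilon=\frac{\zeta\sqrt{1-p}}{6h}\min\Big\{1,\sqrt{H\,b^{-(d-\sigma)h}}\Big\}.$$

In both models, give the algorithm the vector $\lambda$ of the first model. This is allowed because $\varepsilon\le\zeta$.

Log the list $A^\circ$ exactly $n^\circ=\lceil2h/(Hq_h^\sigma)\rceil$ times, and the list $(h+1,\dots,h+K)$ exactly $\lceil2K/H\rceil$ times. The second list is always fully examined and never clicked, so it carries no information about the model.

In both models, some optimal list consists of items $1,\dots,K$. By (a), the first $h$ of them have $n_a^{(\sigma)}\ge n^\circ q_h^\sigma\ge2h/H$. The others have $n_a^{(\sigma)}\ge2K/H$. Thus $H_\sigma\le H$.

We have $n^\circ\le3eh/((1-p)Hb^{\sigma h})$ and $(1-p)^h=b^{dh}$. By (b), the KL divergence of the whole log is at most

$$\frac{6eh}{1-p}\cdot\frac{\varepsilon^2b^{(d-\sigma)h}}{H}\le\frac e{6h}\le\frac12.$$

So in one of the models, with probability at least $1/4$, the error is at least $c\zeta f(h)/h$, where

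$$f(y)=\min\big\{b^y,\ b^{y(1-(d-\sigma)/2)}\sqrt H\big\}.$$

It remains to choose $h$. If $d-\sigma\le2$, take $h=2$. Since $d>\sigma$, we have $f(2)\ge b^2\sqrt H=b^2\Psi_\sigma(K,H)$.

Otherwise $\kappa=d-\sigma>2$. Define $h_0\ge0$ by $b^{\kappa h_0}=H$. The first term of $f$ decreases, the second increases, and both equal $H^{1/\kappa}$ at $h_0$. Hence $f(\min\{K,h_0\})=\Psi_\sigma(K,H)$. Take $h=\min\{K,\lfloor h_0\rfloor+2\}$. Then $0\le h-\min\{K,h_0\}\le2$, so $f(h)\ge b^2\Psi_\sigma(K,H)$. In both cases, $h\le C\log(e/H)$. ∎

**Proof of Corollary 4:** Apply Lemma 2 with $h=K$ and $\varepsilon=1/K$. The KL divergence of the log is at most $2/K^2\le1/2$. So in one of the models, the error is at least $cb^K/K$ with probability at least $1/4$.

By (a), each $J_a$ is binomial with mean at least $nq_Kp/4\ge c\,b^{-(d-1)K}$. By Chebyshev's inequality and a union bound, all $J_a$ exceed half their means, except with probability at most $CKb^{(d-1)K}$. This is below $1/20$ for large $K$. When they do, $\sum_aJ_a^{-1/2}\le CKb^{(d-1)K/2}$. Comparing this with $cb^K/K$ proves the claim. ∎

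## B Proofs of the Upper Bounds

We need two elementary facts. First, the concave function $(1-z)^{1/d}$ agrees with the linear function $1-(1-\bar\lambda)z$ at $z=0$ and $z=p$. Since $g\le1/d$, it follows that $1-v_kz\le(1-z)^g$ on $[0,p]$. Consequently,

$$Q(A)\le S(A)^g,\qquad q_{t,a}\le s_{t,a}^g.\tag{5}$$

Second, if $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EX$, then

$$\mathbb P\big(|\sqrt X-\sqrt\mu|>\sqrt\ell\big)\le2e^{-\ell}.\tag{6}$$

Indeed, the Chernoff bound for either tail at level $z$ is $\exp(-(z\log(z/\mu)-z+\mu))$. The inequality $\log(z/\mu)\ge2(1-\sqrt{\mu/z})$ shows that this is at most $\exp(-(\sqrt z-\sqrt\mu)^2)$.

**Proof of Lemma 5:** Write $\Phi_*=\Phi(A_*,\theta)$ and $\Lambda=\log(e/H)\ge1$. Since all $v_k>0$, the list $A_*$ consists of $K$ most attractive items. So it minimizes $\Phi(\cdot,\theta)$ for both choices of $\Phi$. Likewise, $A_L$ minimizes $\Phi(\cdot,L)$ and $Q(\cdot,L)$.

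By (ii) and $\Phi_*\le1$, we have $\Phi_*\le u_a/2$ for every $a$. By (i), $\Phi_*\le\Phi(A_L,\theta)\le\Phi(A_L,L)$. Hence

$$u:=\min\{u_{a_0},\Phi(A_L,L)\}\in[\Phi_*,1].$$

We claim that the error is at most

$$\min\{u,\ u^{1-\kappa/2}\sqrt G\}.\tag{7}$$

This implies the lemma. The first term increases in $u$, the second does not increase, and they meet at $u=G^{1/\kappa}$. So (7) is at most $G^{1/\kappa}$, and it is at most $\Phi_*^{1-\kappa/2}\sqrt G$ because $u\ge\Phi_*$.

In either branch of the algorithm, the returned list has expected $\Phi(\cdot,\theta)$ at most $u$. Since $Q\le\Phi(\cdot,\theta)$ by (5), the error is at most $u$. This proves (7) when $u^\kappa\le G$.

Now suppose that $y:=\sqrt{G/u^\kappa}<1$. Then $u\ge u^\kappa>G\ge H$. Let $c_1=g$ if $\Phi=S^g$, and $c_1=1-\bar\lambda$ if $\Phi=Q$. We have

$$H\le u\le\Phi(A_L,L)\le\Phi(A_*,L)\le\exp\Big(-c_1\sum_{a\in A_*}L_a\Big),$$

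so $\sum_{a\in A_*}L_a\le\Lambda/c_1$. Let $D=\sum_{a\in A_*}(\theta_a-L_a)$ and $z=C_0\ell H/u^\kappa=C_0y^2/(C_1\Lambda)$. By (i), $u_a\ge u$, and the Cauchy–Schwarz inequality,

$$D^2\le z\sum_{a\in A_*}\theta_a\le z\,(D+\Lambda/c_1).$$

Therefore, for large enough $C_1$,

$$D\le z+\sqrt{z\Lambda/c_1}\le\Big(\frac{C_0}{C_1}+\sqrt{\frac{C_0}{C_1c_1}}\Big)y\le(1-p)(\log2)\,y.$$

For any $w\in[0,1]$, we have $(1-wL_a)/(1-w\theta_a)\le1+(\theta_a-L_a)/(1-p)$. Multiplying over $A_*$ gives

$$\Phi(A_*,L)\le2^y\Phi_*,\qquad Q(A_*,L)\le2^yQ(A_*).$$

The first inequality yields $\Phi(A_L,L)\le2\Phi_*\le u_{a_0}$, so the algorithm returns $A_L$. The second yields

$$Q(A_L)\le Q(A_L,L)\le Q(A_*,L)\le(1+y)\,Q(A_*).$$

The error is thus at most $yQ(A_*)\le yu$, which is (7). ∎

**Proof of Lemma 6, unknown $\lambda$:** Fix an item $a$ and let $W_a=\sum_{t\in B_a}S(A_t)^{g\kappa}$. Each of $U_a$, $|B_a|$, and $W_a$ is a sum of independent $[0,1]$-valued variables, one for each session in $T_a$. In a session with no click above $a$, the user examines $a$. So, given $M_a$, the count $F_a$ is $\mathrm{Bin}(M_a,\theta_a)$.

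Apply (6) to these four variables, conditionally on $M_a$ in the last case. Over all items, the failure probability is at most $8|\mathcal E|e^{-\ell}=\delta$. Assume that none of these bounds fails.

*Condition (i).* Let $\Delta_a=\theta_a-L_a$. From $|\sqrt{F_a}-\sqrt{M_a\theta_a}|\le\sqrt\ell$, we get

$$\sqrt{M_a\theta_a}-2\sqrt\ell\le\sqrt{M_aL_a}\le\sqrt{M_a\theta_a}.$$

Hence $0\le\Delta_a\le\theta_a$. Since $\Delta_a\le2\sqrt{\theta_a}(\sqrt{\theta_a}-\sqrt{L_a})$, we also have $M_a\Delta_a^2\le16\ell\theta_a$. Both conclusions are immediate if $M_a=0$.

If $\sigma=0$, then $n_a^{(0)}r_a\le M_a+\ell$, and so $n_a^{(0)}r_a\Delta_a^2\le17\ell\theta_a$.

If $\sigma=1$, then $\theta_an_a^{(1)}=\mathbb E|B_a|\le2(|B_a|+\ell)$ and $F_a\le2M_a\theta_a+2\ell$. Therefore

$$\theta_an_a^{(1)}r_a\Delta_a^2\le2(F_a+\ell)\Delta_a^2\le(4M_a\theta_a+6\ell)\Delta_a^2\le70\ell\theta_a^2.$$

Divide by $\theta_a$ if it is positive, and note that $\Delta_a=0$ otherwise. Since $u_a^\kappa=10\cdot2^\kappa r_a$, condition (i) holds with $C_0=700\cdot2^\kappa$.

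*Condition (ii).* A session $t\in T_a$ lies in $B_a$ with probability $(\theta_aq_{t,a})^\sigma$, and is counted in $U_a$ with probability $\theta_a^\sigma s_{t,a}$, where $0^0=1$. By (5), $S(A_t)\le s_{t,a}$, and $g(\sigma+\kappa)=1$,

$$\mathbb EW_a\le\sum_{t\in T_a}\theta_a^\sigma\,s_{t,a}^{g\sigma}\,s_{t,a}^{g\kappa}=\mathbb EU_a.$$

Thus $\sqrt{W_a}\le\sqrt{U_a}+2\sqrt\ell$, which gives $W_a\le5(U_a+\ell)$.

If $u_a<2$, then $r_a<1/10$, so $|B_a|>\ell$ and $W_a/|B_a|\le10r_a$. By Jensen's inequality, the average of $S(A_t)^g$ over $B_a$ is at most $(10r_a)^{1/\kappa}=u_a/2$. ∎

**Proof of Lemma 6, known $\lambda$:** Fix a session with $a$ at position $k$. The user leaves at position $j$ with probability $v_j\mathbb EY_{t,j}$. Hence $\mathbb EZ_{t,a}=q_{t,a}$.

For $j\le k$, let $\phi_j$ be the expectation of $\exp(\frac12\sum_{j\le i<k}v_iY_{t,i})$ given that position $j$ is examined. Then $\phi_k=1$. For $j<k$, $\phi_j$ is a convex combination of $\phi_{j+1}$ and $e^{v_j/2}(v_j+(1-v_j)\phi_{j+1})$. Since $e^{v/2}(2-v)\le2$, backward induction gives $\phi_1\le2$.

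So the nonnegative variable $1-Z_{t,a}$ has sub-exponential norm at most $2$. Bernstein's inequality [13, Theorem 2.8.1] states that a sum of $N$ independent such variables deviates from its mean by more than $z$ with probability at most $2\exp(-c'\min\{z^2/N,z\})$, for an absolute $c'>0$.

Write $m_a=n_a^{(1)}\le N_a$, and take $C_B$ large enough. By Bernstein's inequality, (6), and a union bound, with probability at least $1-\delta$ all items satisfy

$$\Big|\sum_{t\in T_a}Z_{t,a}-m_a\Big|\le\omega_a,\qquad\big|\sqrt{J_a}-\sqrt{m_a\theta_a}\big|\le\sqrt\ell.$$

*Condition (i).* On this event, $m_a\le\bar m_a\le m_a+2\omega_a$ and $(\sqrt{J_a}-\sqrt\ell)_+^2\le m_a\theta_a$. Hence $0\le L_a\le\theta_a$, and

$$\bar m_a(\theta_a-L_a)\le2\theta_a\omega_a+4\sqrt{m_a\theta_a\ell}\le6\omega_a\sqrt{\theta_a}.$$

It follows that $N_au_a^2(\theta_a-L_a)^2\le576\,C_B^2\,\ell\theta_a$.

*Condition (ii).* Since $\bar m_a\ge\omega_a\ge\ell$, the inequality $u_a<2$ implies $N_a>\ell$. Using $Q(A_t)\le q_{t,a}$, we then get

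$$\frac1{N_a}\sum_{t\in T_a}Q(A_t)\le\frac{m_a}{N_a}\le\frac{2\bar m_a}{N_a+\ell}=\frac{u_a}2.\qquad∎$$

**Proof of Theorems 7 and 8:** Combine Lemmas 5 and 6. When $\kappa=2$, the error is at most $\sqrt G$. This proves Theorem 8, and also Theorem 7 for $d-\sigma\le2$.

In the remaining case $g=1/d$, so $\Phi(A_*,\theta)\ge(1-p)^{K/d}=b^K$. Since $G\ge H$, the error is at most

$$\min\big\{G^{1/\kappa},\ b^{-K(\kappa/2-1)}\sqrt G\big\}\le\Psi_\sigma(K,H)\sqrt{G/H}.$$

Substituting $G/H=C_1\ell\log(e/H)$ completes the proof. ∎
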